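\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\title{Sharp consistency laws in quasi-periodic environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An on-line learner is consistent if its weights nearly repeat when its input does. Bellettini, Betti and Gori studied this property for damped second-order dynamics in environments where the input at time $t$ returns at time $t+\tau(t)$ with error $O(t^{-p})$. They stated that the weights return with error $O(t^{1/2-p})$. We show that this bound can be either false or improvable, and we replace it with sharp results. For every nondecreasing pseudo-period $\tau$, every profile of the input error, and every damping other than one critical value, we give a necessary and sufficient condition for consistency. For regular concave pseudo-periods and Lipschitz inputs we find the exact worst-case rate. When $\tau$ grows like $t^a$ with $0<a\le1$, its exponent is $p$ for $p\le 1-a$ and supercritical damping, and $1-a^2/(p+2a-1)$ for $p>1-a$ and any damping. We also find the exact threshold for bounded environmental energy. For linear growth it is $p>1$, in place of $p>3/2$.
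\end{abstract}

\section{Introduction}
Gradient methods with momentum are often run on streams whose samples are far from independent. One can then ask whether regularity of the stream in time is enough to make the learner behave regularly. Bellettini, Betti and Gori~\cite{BBG} posed this question for the heavy-ball equation~\cite{Polyak}, which they obtain from the principle of least cognitive action~\cite{BG}. Their inputs satisfy $|x(\gamma(t))-x(t)|=O(t^{-p})$, where $\gamma(t)=t+\tau(t)$ and $\gamma'>1$. Their main result~\cite[Theorem~2]{BBG} states that a positive Hessian of the loss gives $|w(\gamma(t))-w(t)|=O(t^{1/2-p})$ for the weights. For $p>3/2$ they deduce that the energy supplied by the environment is bounded and that the weights converge.

Recurrence under translations of time is well understood. Contracting systems entrain to periodic inputs~\cite{LS,RBS}, and Karafyllis and Krstic~\cite{KK} give conditions for entrainment to almost periodic and uniformly recurrent inputs. Cheban~\cite{Cheban} studies remotely periodic equations, in which the error over a fixed period tends to zero. For Hessians between $\mu I$ and $LI$, Monmarch\'e~\cite[Proposition~4]{Mon} proved that the sharp condition on the damping $\theta$ for contraction in a quadratic norm is $\theta>\sqrt L-\sqrt\mu$. Under this condition and with a constant period, the rate $t^{-p}$ is a routine consequence. Stability for each constant input is not enough for entrainment~\cite{DS}, and Banman et al.~\cite{Banman} showed that periodic data can destabilize momentum methods by parametric resonance.

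These results do not cover a growing pseudo-period, because the equation is not invariant under the change of time $\gamma$. The proof in~\cite{BBG} omits the factor $\gamma'$ when differentiating $w(\gamma(t))$, and the statement makes no provision for resonance. We shall see that under the hypotheses of~\cite{BBG} the weight variation need not tend to zero, even if the input repeats exactly.

In this paper we determine when it does tend to zero, and how fast. Stretching time has two opposite effects. It changes the lag of the learner behind its input, which produces an error. It also slows down old patterns, which reduces the lag and can rule out resonance for every positive damping. Theorem~\ref{th:class} gives the exact condition for consistency, Theorem~\ref{th:rate} the exact rate, and Theorem~\ref{th:energy} the energy threshold. As in~\cite{BBG}, positivity of the Hessian is required only on the segments that join corresponding points of the trajectory, so the loss need not be convex.

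Section~\ref{sec:laws} fixes the model, and Section~\ref{sec:energy} derives a bound on the speed of the weights. The main results are in Section~\ref{sec:qp}, followed by conclusions in Section~\ref{sec:conc}. The appendices contain a stability lemma and the constructions that prove sharpness.

\section{Dissipative laws of learning}\label{sec:laws}
Let $V\in C^2(\R^d\times\R^m)$ be a loss and let $\theta>0$. We take unit masses, as in the proof of~\cite[Theorem~2]{BBG}. The Lagrangian $e^{\theta t}\big(\frac12|\dot w|^2-V(x(t),w)\big)$ leads to
\begin{equation}\label{eq:hb}
\ddot w+\theta\dot w+V_w(x(t),w)=0,\qquad t\ge0 .
\end{equation}
A \emph{learning process} is a triple $(V,x,w)$, in any dimensions $d$ and $m$, where the environment $x$ is bounded and continuous and $w$ is a bounded solution of Eq.~\eqref{eq:hb}. Since $\ddot w+\theta\dot w$ is bounded, so are $z=(w,\dot w)$ and $\dot z$.

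The letters $C,c$ denote positive constants that may depend on the process but not on time, and $f\asymp g$ means $cg\le f\le Cg$. For an integer $j$, we write $o_j(f)=\osc_{[j,j+1]}f$ for the diameter of $f([j,j+1])$. We identify $\CC$ with $\R^2$.

Most of our lower bounds use the \emph{reference agent}, which has $V=\frac\mu2|w-x|^2$ with $\mu>0$, and $z(0)=0$. Its weights are
\begin{equation}\label{eq:ref}
w(t)=\int_0^tk(t-s)x(s)\,ds,\qquad
G(\lambda):=\int_0^\infty e^{-\lambda y}k(y)\,dy=\frac{\mu}{\lambda^2+\theta\lambda+\mu}.
\end{equation}
The kernel $k$, extended by zero to $y<0$, decays exponentially and is positive for small $y>0$. It satisfies $\int k=1$ and $\int yk(y)\,dy=\theta/\mu$. If $s_n\to\infty$ and $x(s_n+\cdot)\to F$ locally uniformly on $\R$, then $w(s_n+\cdot)\to k*F$ locally uniformly.

\section{Energy balance}\label{sec:energy}
For a Lipschitz environment, multiplying Eq.~\eqref{eq:hb} by $\dot w$ gives the balance of~\cite[Theorem~1]{BBG}:
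\begin{equation}\label{eq:balance}
E(T):=\int_0^TV_x(x,w)\cdot\dot x\,dt=\theta\int_0^T|\dot w|^2dt+\Big[\tfrac12|\dot w|^2+V(x,w)\Big]_0^T .
\end{equation}
Thus the \emph{environmental energy} $E$ is bounded if and only if $\dot w\in L^2(0,\infty)$. We also need a pointwise statement, saying that the weights move only if the input has moved recently. Its proof uses a perturbed energy of the kind employed by Haraux and Jendoubi~\cite{HJ}.

\begin{theorem}\label{th:speed}
Let $\theta>0$ and $\mu>0$, and consider a learning process with $V_{ww}(x(t),w(t))\ge\mu I$ for all large $t$. Then
\begin{equation}\label{eq:speed}
|\dot z(t)|\le Ce^{-ct}+C\sup_{0\le s\le t}e^{-c(t-s)}|x(s)-x(t)| .
\end{equation}
\end{theorem}

\begin{proof}
After moving the time origin, we may assume the Hessian bound for all times. By uniform continuity there is $r>0$ such that $V_{ww}(y,v)\ge\frac\mu2I$ whenever $|y-x(s)|\le r$ and $|v-w(s)|\le r$ for some $s$.

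Fix $t$ and put $\bar V=V(x(t),\cdot)$. Then $\ddot w+\theta\dot w+\nabla\bar V(w)=g$, with $|g(s)|\le C|x(s)-x(t)|$. Set
\[
N^2=|\dot w|^2+|\nabla\bar V(w)|^2,\qquad
\mathcal L=\tfrac12|\dot w|^2+\bar V(w)+\eta\,\nabla\bar V(w)\cdot\dot w .
\]
For a small $\eta>0$, independent of $t$, we have
\begin{equation}\label{eq:lyap}
\dot{\mathcal L}=-\theta|\dot w|^2+g\cdot\dot w+\eta\,\nabla^2\bar V\dot w\cdot\dot w
+\eta\,\nabla\bar V\cdot(g-\theta\dot w-\nabla\bar V)\le-cN^2+C|g|^2 .
\end{equation}
Let $\delta\in(0,r)$ and $T_0>0$ be chosen below. Let $[t',t]$ be the largest interval ending at $t$ on which $|x(s)-x(t)|\le\delta$, and suppose first that $t-t'\ge T_0$. Since $\mathcal L$ is bounded, Eq.~\eqref{eq:lyap} gives $s_0\in[t',t'+T_0]$ with $N(s_0)^2\le C(T_0^{-1}+\delta^2)$.

On the closed ball $B$ with center $w(s_0)$ and radius $r$, the function $\bar V$ is $\frac\mu2$-strongly convex. Its minimizer $w_*$ on $B$ lies within $4N(s_0)/\mu$ of the center, so it is a critical point if $T_0^{-1}+\delta^2$ is small. While $w(s)\in B$ we then have $|w-w_*|\le2N/\mu$ and, for small $\eta$, $\mathcal L-\bar V(w_*)\asymp N^2$. Gronwall's inequality gives
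\[
N(s)^2\le Ce^{-c(s-s_0)}N(s_0)^2+C\int_{s_0}^se^{-c(s-u)}|g(u)|^2du\le C(T_0^{-1}+\delta^2).
\]
These constants do not depend on $t$, $T_0$ or $\delta$. We fix $T_0$ large and $\delta$ small, so that $w$ cannot reach $\partial B$ during $[s_0,t]$. With a smaller $c$ we obtain
\[
N(t)\le Ce^{-c(t-t')}+C\sup_{s\le t}e^{-c(t-s)}|g(s)| .
\]
This also holds if $t-t'<T_0$, since $N$ is bounded. Either $t'=0$ or $|x(t')-x(t)|=\delta$, so the first term is bounded by the right-hand side of Eq.~\eqref{eq:speed}. Finally, $|\dot z(t)|\le CN(t)$ because $g(t)=0$.
\end{proof}

Splitting $[s,t]$ into unit intervals, and then using Young's convolution inequality and Eq.~\eqref{eq:balance}, we obtain the following.

\begin{corollary}\label{cor:speed}
Under the same assumptions,
\[
\sup_{[j,j+1]}|\dot z|\le Ce^{-cj}+C\sum_{i\le j}e^{-c(j-i)}o_i(x).
\]
If $x$ is Lipschitz and $\sum_jo_j(x)^2<\infty$, then $E$ is bounded.
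\end{corollary}

\section{Quasi-periodic environments}\label{sec:qp}
Fix $0<\mu\le L$ and put $\theta_*=\sqrt L-\sqrt\mu$. Fix also two positive continuous functions on $[0,\infty)$: a nondecreasing \emph{pseudo-period} $\tau$, and a nonincreasing \emph{novelty} $\eps$ that tends to zero. Let
\[
\gamma(t)=t+\tau(t),\qquad \beta=\gamma^{-1},\qquad t_n=\gamma^n(0),
\]
where powers denote iterates. We often write $\gamma t$ for $\gamma(t)$. The map $\beta:[t_1,\infty)\to[0,\infty)$ is increasing and $1$-Lipschitz. We call $[t_n,t_{n+1}]$ the $n$th \emph{cycle}, and we call $f$ \emph{invariant} if $f\circ\gamma=f$.

\begin{definition}
A learning process is \emph{admissible} if
\begin{enumerate}
\item[i.] $|x(\gamma t)-x(t)|\le\eps(t)$ for all $t\ge0$;
\item[ii.] for all large $t$, $\mu I\le V_{ww}\le LI$ on the segment from $(x(t),w(t))$ to $(x(\gamma t),w(\gamma t))$.
\end{enumerate}
It is \emph{consistent} if $\omega(t):=w(\gamma t)-w(t)$ tends to zero.
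\end{definition}

The environments of~\cite{BBG} correspond to $\tau'>0$ and $\eps\asymp(1+t)^{-p}$. Some upper bound $L$ always exists by compactness. For a consistent process, any continuous function of $(x,w)$, such as the output of a network, asymptotically takes the same value at $t$ and at $\gamma t$.

A simple example shows the effect of $\gamma'$. Let $\gamma t=2t+1$ and $x(t)=\sin(2\pi\log_2(1+t))$. This input is invariant, so it is quasi-periodic of every order $p$. By Eq.~\eqref{eq:ref}, the reference agent has $w=x-\frac\theta\mu\dot x+O(t^{-2})$. Since $\dot x(\gamma t)=\dot x(t)/2$, we get
\[
\omega(t)=\frac{\theta}{2\mu}\dot x(t)+O(t^{-2}).
\]
Thus $\omega$ is not $o(1/t)$ and $w$ does not converge, contrary to Theorems~2 and~4 of~\cite{BBG}.

Call an instant $s$ \emph{rigid} if $\sup_n(\gamma^ns'-\gamma^ns)<\infty$ for some $s'>s$. A pattern shown during $[s,s']$ then keeps a bounded duration in all its repetitions. Consistency depends on three conditions:
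\begin{enumerate}
\item[(F)] \emph{Flatness:} $\tau(t+1)-\tau(t)\to0$ as $t\to\infty$.
\item[(R)] \emph{Flatness after rigid instants:} $\tau(\gamma^ns+R)-\tau(\gamma^ns)\to0$ as $n\to\infty$, for every rigid $s$ and every $R>0$.
\item[(S)] \emph{Summable novelty:} $\sum_n\eps(t_n)<\infty$.
\end{enumerate}

\begin{theorem}\label{th:class}
Let $\theta\ne\theta_*$. Every admissible process is consistent if and only if at least one of the following holds:
\begin{enumerate}
\item[i.] $\theta>\theta_*$ and {\rm(F)} holds;
\item[ii.] $\tau$ is unbounded, and {\rm(R)} and {\rm(S)} hold.
\end{enumerate}
Condition ii is sufficient also when $\theta=\theta_*$.
\end{theorem}

\begin{proof}
\emph{The difference equation.} We compare the two states in the later time $u=\gamma t$. Put $\zeta(u)=z(u)-z(\beta u)$. Let $H(u)$ be the mean of $V_{ww}$ on the segment from $(x(\beta u),w(\beta u))$ to $(x(u),w(u))$. The function $\zeta$ is Lipschitz, and almost everywhere
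\begin{equation}\label{eq:diff}
\zeta'=\mathcal A(H)\zeta+O(\eps(\beta u))+(1-\beta'(u))\,\dot z(\beta u),\qquad
\mathcal A(H)=\begin{pmatrix}0&I\\-H&-\theta I\end{pmatrix}.
\end{equation}
For large $u$ we have $\mu I\le H\le LI$. If the homogeneous system is uniformly exponentially stable, then
\begin{equation}\label{eq:master}
|\zeta(u)|\le Ce^{-cu}+C\int_{t_1}^ue^{-c(u-v)}\Big[\eps(\beta v)+(1-\beta'(v))\,|\dot z(\beta v)|\Big]dv .
\end{equation}

\emph{Stability.} We show that Eq.~\eqref{eq:master} holds if $\theta>\theta_*$, and also if $\tau$ is unbounded and (S) holds. Call a bounded function $f$ \emph{slow} if $\sum_{j=i}^{i+N-1}o_j(f)=o(N)$ as $N\to\infty$, uniformly in $i$. By Lemma~\ref{lem:stab}, we only have to show that $H$ is slow in the second case.

We have $|x\circ\gamma^{n+1}-x\circ\gamma^n|\le\eps(t_n)$. By (S), the functions $x\circ\gamma^n$ converge uniformly, and hence are equicontinuous on $[0,t_2]$. Given $\delta>0$, cut $[0,t_1]$ into finitely many intervals on which all these functions oscillate by at most $\delta$. The iterates of the cut points are bounded in number on each cycle, and the lengths of the cycles tend to infinity. So an interval of length $N$ contains $o(N)$ of them, uniformly in its position. On each unit interval that contains none of them, $o_j(x)\le\delta$. Therefore $x$ is slow, and so is $x\circ\beta=x+o(1)$.

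Corollary~\ref{cor:speed} now gives $\int_s^{s+N}|\dot w|=o(N)$ uniformly in $s$. Since $\beta$ is increasing and $1$-Lipschitz, both $w$ and $w\circ\beta$ are slow. The matrix $H$ is a uniformly continuous function of these four bounded functions, so it is slow too.

\emph{Sufficiency.} Assume i or ii. By Eq.~\eqref{eq:master}, it suffices to show that
\[
\int_u^{u+1}(1-\beta'(v))\,|\dot z(\beta v)|\,dv\to0 .
\]
Suppose that this integral exceeds $2\delta>0$ along $u_j\to\infty$. Let $v_j$ be the first point of $[u_j,u_j+1]$ with $|\dot z(\beta v_j)|\ge\delta$, and put $s_j=\beta v_j$. The part of the integral after $v_j$ is at least $\delta$. Since $v-\beta v=\tau(\beta v)$, this part is at most $C(\tau(s_j+1)-\tau(s_j))$. Hence
\begin{equation}\label{eq:bad}
|\dot z(s_j)|\ge\delta,\qquad\tau(s_j+1)-\tau(s_j)\ge\delta/C .
\end{equation}
In case i this contradicts (F).

In case ii, Theorem~\ref{th:speed} gives $R>0$ such that $\osc_{[s_j-R,s_j]}x$ is bounded away from zero for large $j$. Since $\tau\to\infty$, we can write $[s_j-R,s_j]=\gamma^{n_j}(I_j)$ with $I_j\subset[0,t_2]$ and $n_j\to\infty$. By equicontinuity, the lengths of the $I_j$ are bounded away from zero. Along a subsequence they all contain one interval $[s,s']$ with $s<s'$. The sequence $\gamma^ns'-\gamma^ns$ is nondecreasing and is at most $R$ for $n=n_j$, so $s$ is rigid. But $[s_j,s_j+1]\subset[\gamma^{n_j}s,\gamma^{n_j}s+R+1]$, so Eq.~\eqref{eq:bad} contradicts (R).

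\emph{Necessity.} Suppose that i and ii both fail. If (R) fails, Lemma~\ref{lem:rigid} gives an inconsistent process. If $\tau$ is bounded, then (F) holds, so $\theta<\theta_*$ and Lemma~\ref{lem:polygon} applies. In the remaining case $\tau$ is unbounded and (S) fails. Then either (F) fails and Lemma~\ref{lem:stretch} applies, or $\theta<\theta_*$ and Lemma~\ref{lem:res} applies.
\end{proof}

If $\inf\gamma'>1$, there are no rigid instants and $t_n$ grows at least geometrically. So every order $p>0$ gives consistency, for every damping.

The pointwise condition $\gamma'>1$ is not enough. Build a smooth $\tau$ cycle by cycle, with $\tau'>0$, $\tau(0)=4$ and
\[
\tau(t_n+2)-\tau(t_n)\le2^{-n-1},\qquad\tau(t_n+3)-\tau(t_n+2)\ge1 .
\]
By induction, $\gamma^n(1)-t_n\le2-2^{-n}$. Thus $0$ is rigid and (R) fails. By Lemma~\ref{lem:rigid}, for every damping the reference agent is inconsistent on some invariant Lipschitz input.

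We turn to rates. Call the pair $(\tau,\eps)$ \emph{regular} if $\tau'$ and $\eps$ are $C^1$ and both satisfy
\[
-\frac{\kappa f(t)}{1+t}\le f'(t)\le0
\]
for some $\kappa$. In particular $\tau$ is concave, and constant periods are included. Define
\begin{equation}\label{eq:rho}
\sigma(t)=\min_{0\le s\le t}\left\{\frac{\tau(s)}{\tau(t)}+\int_s^t\frac{\eps(u)}{\tau(u)}\,du\right\},
\qquad \rho(t)=\eps(t)+\tau'(t)\,\sigma(t).
\end{equation}
The first term in the minimum is the speed left at time $t$ in a pattern that had unit speed at time $s$. The second is the novelty accumulated since $s$.

\begin{theorem}\label{th:rate}
Let $(\tau,\eps)$ be regular.
\begin{enumerate}
\item[i.] Suppose that $\theta>\theta_*$, or that $\tau$ is unbounded and {\rm(S)} holds. Then every admissible process with Lipschitz environment satisfies
\[
|w(\gamma t)-w(t)|\le C\rho(t).
\]
\item[ii.] Let $\theta>0$, and let $\tilde\rho$ be any positive function with $\limsup_{t\to\infty}\rho/\tilde\rho=\infty$. Then some admissible process of the reference agent, with Lipschitz environment, has $\limsup_{t\to\infty}|\omega|/\tilde\rho=\infty$.
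\end{enumerate}
\end{theorem}

\begin{proof}
We first record three consequences of regularity. The function $\tau\sigma$ is nondecreasing. Indeed, if $t'\le t$ and $s$ is a minimizer for $t$, then using $\min\{s,t'\}$ at time $t'$ gives $\tau(t')\sigma(t')\le\tau(t)\sigma(t)$. Also $\tau(t)\le C(1+t-s)\tau(s)$ for $s\le t$. Together with the differential inequalities, this gives
\begin{equation}\label{eq:temp}
f(s)\le C(1+t-s)^Cf(t)\qquad\text{for }s\le t\text{ and }f\in\{\eps,\ \tau',\ 1/\tau,\ \sigma\}.
\end{equation}
Next, $\tau(\gamma r)\le\gamma'(0)\tau(r)$ and $1+\gamma r\le C(1+r)$. Therefore
\begin{equation}\label{eq:sumint}
\eps(r)\asymp\eps(\gamma r)\asymp\int_r^{\gamma r}\frac\eps\tau .
\end{equation}
Finally, $\gamma^j$ is concave, and its mean slope on $[r,\gamma r]$ is $\tau(\gamma^jr)/\tau(r)$. The chain rule gives $(\gamma^j)'(r)\le\gamma'(0)(\gamma^j)'(\gamma r)$. Hence
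\begin{equation}\label{eq:dist}
\frac{\tau(\gamma^jr)}{\tau(r)}\le(\gamma^j)'(r)\le\gamma'(0)\,\frac{\tau(\gamma^jr)}{\tau(r)} .
\end{equation}

To prove i, let $s$ attain the minimum in $\sigma(t)$, and write $t=\gamma^jr$ with $s\le r<\gamma s$. For $y\in[t,t+1]$, Eqs.~\eqref{eq:sumint} and~\eqref{eq:dist} give
\[
|x(y)-x(\beta^jy)|\le\sum_{i<j}\eps(\gamma^ir)\le C\int_s^t\frac\eps\tau,\qquad
(\beta^j)'(y)\le\frac{\tau(\gamma s+1)}{\tau(t)}\le C\,\frac{\tau(s)}{\tau(t)} .
\]
Since $x$ is Lipschitz, it follows that
\begin{equation}\label{eq:osc}
\osc_{[t,t+1]}x\le C\sigma(t).
\end{equation}
Corollary~\ref{cor:speed} and Eq.~\eqref{eq:temp} yield $|\dot z|\le C\sigma$. The assumptions in i are those under which we proved Eq.~\eqref{eq:master}. Substitute $v=\gamma s$ there, and use $(1-\beta'(v))\,dv=\tau'(s)\,ds$ and $\gamma t-\gamma s\ge t-s$. By Eq.~\eqref{eq:temp},
\[
|\omega(t)|\le Ce^{-ct}+C\int_0^te^{-c(t-s)}\big[\eps(s)+\tau'(s)\sigma(s)\big]ds\le C\rho(t).
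\]

To prove ii, let $\mathcal E$ be the Banach space of Lipschitz functions $x:[0,\infty)\to\CC$ with finite norm
\[
\|x\|=\sup|x|+\operatorname{Lip}(x)+\sup\frac{|x\circ\gamma-x|}{\eps}.
\]
Each element of its unit ball gives an admissible process of the reference agent. The map $\Lambda_T:x\mapsto\omega(T)$ is a bounded linear functional on $\mathcal E$, and Lemma~\ref{lem:ext} gives $\|\Lambda_T\|\ge c\rho(T)$ for large $T$. Choose $T_n\to\infty$ with $\rho(T_n)/\tilde\rho(T_n)\to\infty$. The uniform boundedness principle, applied to $\Lambda_{T_n}/\tilde\rho(T_n)$, gives the required $x$.
\end{proof}

\begin{corollary}\label{cor:power}
Let $\tau'(t)=(1+t)^{a-1}$ with $a\le1$, and let $\eps(t)=\eps_0(1+t)^{-p}$ with $p>0$. For Lipschitz environments, the exact worst-case order of $|\omega(t)|$, in the sense of Theorem~\ref{th:rate}, is as follows.
\begin{center}
\begin{tabular}{lll}
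\toprule
Range & Order & Damping\\
\midrule
$a<0$ or $p\le1-a$ & $t^{-\min\{p,\,1-a\}}$ & $\theta>\theta_*$\\[2pt]
$a=0$ and $p>1$ & $\log\log t\,/\,(t\log t)$ & any $\theta>0$\\[2pt]
$0<a\le1$ and $p>1-a$ & $t^{-1+a^2/(p+2a-1)}$ & any $\theta>0$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
If $a<0$, then $\tau$ is bounded and $\sigma\asymp1$. If $p\le1-a$, then $\tau'\sigma\le\tau'\le C\eps$. This gives the first row. In the other rows $\tau$ is unbounded, and (S) holds by Eq.~\eqref{eq:sumint}. Values $s\ge t/2$ make the expression in Eq.~\eqref{eq:rho} at least $1/2$, so we may restrict to $s\le t/2$.

In the third row put $q=p+a-1>0$. The expression is comparable to $((1+s)/t)^a+(1+s)^{-q}$. Balancing the two terms gives
\begin{equation}\label{eq:b}
\sigma(t)\asymp t^{-b},\qquad b=\frac{aq}{a+q}.
\end{equation}
Since $b<q$, the term $\tau'\sigma\asymp t^{a-1-b}$ dominates $\eps$, and $a-b=a^2/(p+2a-1)$.

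In the second row the expression is comparable to
\[
\frac{\log(2+s)}{\log t}+\frac{(1+s)^{1-p}}{\log(2+s)} .
\]
The choice $s=(\log t)^{1/(p-1)}$ gives $\sigma\le C\log\log t/\log t$. The reverse bound follows from the first term if $s\ge(\log t)^{1/(2p-2)}$, and from the second term otherwise.
\end{proof}

For $p\le1-a$, the loss of $1/2$ in the exponent of~\cite{BBG} disappears. For $a=1$ the true exponent is $p/(p+1)$, which exceeds $p-1/2$ when $p<1$ and is smaller when $p>1$.

The third row also gives a valid substitute for convergence of the weights. There $\sum_n\rho(t_n)\asymp\int\rho/\tau<\infty$, since $\rho/\tau\asymp t^{-1-b}$. So $w\circ\gamma^n$ converges uniformly on $[0,t_1]$, and each recurring pattern is assigned a limiting weight vector.

\begin{theorem}\label{th:energy}
Let $\theta>0$. Every admissible process with Lipschitz environment has bounded environmental energy under either of the following assumptions:
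\begin{enumerate}
\item[i.] $(\tau,\eps)$ is regular and $\int_0^\infty\sigma^2<\infty$;
\item[ii.] $\gamma\in C^1$, $1<\inf\gamma'\le\sup\gamma'<\infty$, and $\eps=O(t^{-p})$ with $p>1$.
\end{enumerate}
For the power laws of Corollary~\ref{cor:power} with $0<a\le1$, the conclusion holds if and only if
\begin{equation}\label{eq:thr}
a>\frac12\quad\text{and}\quad p>1-a+\frac{a}{2a-1}.
\end{equation}
In particular, the condition $p>1$ in ii cannot be weakened.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:speed}, it suffices to show that $\sum_jo_j(x)^2<\infty$. In case i this follows from Eqs.~\eqref{eq:temp} and~\eqref{eq:osc}, which do not involve $\theta$.

In case ii put $\lambda=\inf\gamma'$. For an integer $j\in[t_n,t_{n+1})$ and $0\le i\le n$, let $\ell_i$ be the length of $\beta^i([j,j+1])$, and let $e_i=(1+\beta^ij)^{-p}$. The ratio $(1+\gamma s)/(1+s)$ lies between two constants larger than $1$. Summing the novelty along an orbit therefore gives $o_j(x)\le C(\ell_i+e_i)$ for each $i$.

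The ratio $\ell_i/e_i$ is at least $1$ for $i=0$, is at most $C$ for $i=n$, and changes by a bounded factor at each step. Hence $\ell_i\asymp e_i$ for some $i$. Fix $\delta>0$ with $p(1-\delta)>1$. Since $\ell_i\le\lambda^{-i}$, for that $i$ we get
\[
o_j(x)^2\le C\ell_i^{1+\delta}e_i^{1-\delta}\le C\lambda^{-i\delta}\int_{\beta^i([j,j+1])}(1+s)^{-p(1-\delta)}ds .
\]
For fixed $i$ these intervals do not overlap. Summing over $j$ and then over $i$ proves the claim.

For the power laws, Eq.~\eqref{eq:thr} says exactly that $p>1-a$ and that $b>1/2$ in Eq.~\eqref{eq:b}. So it implies i. Suppose that it fails. Increasing $p$ only shrinks the class of environments, so we may assume $p>1-a$ and $b\le1/2$. Then $\sigma\to0$, $\tau\sigma\to\infty$, and $t\sigma(t)^2\ge c$ for large $t$.

Take the functions $x_T$ of Lemma~\ref{lem:ext}. Choose $T_j$ increasing so fast that $x_{T_j}$ vanishes on $[0,\gamma(2T_{j-1})]$, and
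\[
\sum_j\sigma(T_j)<\infty,\qquad\sum_{i<j}\tau(T_i)=o\big(\tau(T_j)\sigma(T_j)\big).
\]
Let $x=\sum_jx_{T_j}$. For $t\in[T_{j-1},T_j]$, the terms with $i>j$ vanish at $t$ and at $\gamma t$. Those with $i<j$ take equal values at $t$ and $\gamma t$, and have value and derivative $O(\sigma(T_i))$. Thus $x\in\mathcal E$. On $[T_j,2T_j]$ we have
\[
\dot x=\sigma(T_j)\big(\ii\psi'e^{\ii\psi}+o(1)\big),\qquad\psi=\psi_{T_j},\quad\psi'\asymp1 .
\]
Fix a length so small that $\psi$ varies by at most $1$ on every subinterval $J$ of that length. Let $\chi\ge0$ be a translate of a fixed smooth bump, supported in $J$. For the reference agent, integration by parts gives
\[
c\,\sigma(T_j)\le\mu\Big|\int\chi\dot x\Big|=\Big|\int(\ddot\chi-\theta\dot\chi+\mu\chi)\,\dot w\Big|\le C\|\dot w\|_{L^2(J)} .
\]
Hence $\int_{T_j}^{2T_j}|\dot w|^2\ge cT_j\sigma(T_j)^2\ge c$ for all large $j$. The environment $x/\|x\|$ gives an admissible process, and its energy is unbounded by Eq.~\eqref{eq:balance}.
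\end{proof}

\section{Conclusions}\label{sec:conc}
Away from the critical damping, consistency in a quasi-periodic environment is guaranteed in exactly two situations. In the first, the dynamics contracts and the pseudo-period is asymptotically flat. In the second, the pseudo-period grows without bound, the novelty is summable over cycles, and time is not stretched just after a rigid pattern. Any positive damping then suffices. For regular data and Lipschitz inputs, the worst-case error is $\eps+\tau'\sigma$ up to constants.

We have not completed the classification at $\theta=\theta_*$. For irregular or superlinear pseudo-periods, Theorem~\ref{th:class} decides consistency, but we have not found the exact rate.

\appendix
\section{Stability of time-varying linear systems}
Both criteria below are known in substance. The first is the condition of~\cite{Mon}, and the second is a form of stability under slow variation~\cite{Coppel,Solo}. We prove the versions that we use.

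\begin{lemma}\label{lem:stab}
Let $H$ be continuous and symmetric on a half-line, with $\mu I\le H\le LI$. Suppose that $\theta>\theta_*$, or that $H$ is slow. Then the transition matrix of $\zeta'=\mathcal A(H)\zeta$ satisfies $\|\Phi(u,v)\|\le Ce^{-c(u-v)}$ for $u\ge v$.
\end{lemma}

\begin{proof}
If $\theta>\theta_*$, choose $r>0$ slightly smaller than $\theta/2+\sqrt\mu$. Then $(r-\theta/2)^2<\mu\le L<(r+\theta/2)^2$, so $\|(r^2+\theta^2/4)I-H\|\le(\theta-c)r$ for some $c>0$. With $y=\zeta_2+\frac\theta2\zeta_1$ and $Q=|y|^2+r^2|\zeta_1|^2$, we get
\[
Q'=-\theta Q+2y\cdot\big((r^2+\theta^2/4)I-H\big)\zeta_1\le-cQ .
\]

Now let $H$ be slow. By compactness there is an integer $R$ with $\|e^{R\mathcal A(H_0)}\|\le1/2$ for all constant matrices $\mu I\le H_0\le LI$. Variation of constants gives $\|\Phi(j+R,j)\|\le\frac12+C\sum_{i=j}^{j+R-1}o_i(H)$. Multiplying these bounds, we obtain
\[
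\|\Phi(j+nR,j)\|\le2^{-n}\exp\Big(2C\sum_{i=j}^{j+nR-1}o_i(H)\Big)=2^{-n}e^{o(n)},
\]
uniformly in $j$. The coefficients are bounded, so the estimate extends to all pairs of times.
\end{proof}

\section{Inconsistent learning processes}
A continuous function on $[s,\gamma s]$ with equal values at the endpoints has a unique invariant extension to $[0,\infty)$, and this extension is continuous. We use this fact repeatedly.

\begin{lemma}\label{lem:rigid}
If {\rm(R)} fails, the reference agent is inconsistent on some invariant Lipschitz environment.
\end{lemma}

\begin{proof}
Let $s$ be rigid, put $s_n=\gamma^ns$, and suppose that $\tau(s_n+R)-\tau(s_n)\ge\delta>0$ for infinitely many $n$. Then $\tau$ is unbounded. Replacing $s$ by a preimage, we can find $s'$ with $0\le s<s'\le t_1$ and $\ell=\sup_n(\gamma^ns'-s_n)<\infty$.

The functions $B_n(v)=\beta^n(s_n+v)$, $v\ge0$, are nondecreasing and $1$-Lipschitz in $v$, and nonincreasing in $n$. They converge locally uniformly to a function $B$ with $B(0)=s$ and $B(\ell)\ge s'$. Choose a point of $(s,s')$ that has only one preimage under $B$, and a narrow Lipschitz bump $f\ge0$ around it. Let $F=f\circ B$, extended by zero to $v<0$. Then $F$ is nonnegative and nonzero, and its support can be made arbitrarily short. So we may assume $\int e^{-\lambda v}F(v)\,dv\ne0$ for a root $\lambda$ of $\lambda^2+\theta\lambda+\mu$.

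The function $W=k*F$ tends to zero and solves $\ddot W+\theta\dot W+\mu W=\mu F$. It is not eventually constant. Otherwise it would have compact support, and integrating the equation against $e^{-\lambda v}$ would give a contradiction.

Let $x$ be the invariant extension of $f$ from $[0,t_1]$. It is Lipschitz, its $n$th bump lies in $[s_n,s_n+\ell]$, and $s_{n+1}-s_n\to\infty$. Hence $x(s_n+\cdot)\to F$ and $w(s_n+\cdot)\to W$ locally uniformly. Along a subsequence, the maps $u\mapsto\beta(s_{n+1}+u)-s_n$ converge to a nondecreasing $1$-Lipschitz map $\xi$ with $\xi(0)=0$ and $\xi(R+\delta)\le R$. Its nonnegative fixed points form a bounded interval $[0,u_*]$, and $\xi^j(u)\to u_*$ for every $u\ge u_*$. Consistency would give $W=W\circ\xi$. Then $W$ would be constant on $[u_*,\infty)$, which is impossible.
\end{proof}

The next two lemmas use the following construction. Suppose that (S) fails. Let $\alpha:[0,\infty)\to[0,1]$ be continuous and affine on each cycle, with $|\alpha(t_{n+1})-\alpha(t_n)|\le\eps(t_{n+1})/4$. Then $|\alpha\circ\gamma-\alpha|\le\eps/2$. Since the series diverges, $\alpha$ can stay at $0$ until any given time, rise to $1$, stay there as long as we wish, and return to $0$. If $f$ is continuous and invariant with $|f|\le1$, we call $\alpha f$ an \emph{episode}. The time needed for the rise does not depend on $f$. A sum of episodes separated by at least one full cycle has novelty at most $\eps/2$.

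\begin{lemma}\label{lem:stretch}
If {\rm(F)} and {\rm(S)} both fail, the reference agent has an inconsistent admissible process.
\end{lemma}

\begin{proof}
Take $s_j\to\infty$ with $\tau(s_j+1)-\tau(s_j)\ge\delta>0$. Along a subsequence, the maps $u\mapsto\beta(\gamma s_j+u)-s_j$ converge locally uniformly on $\R$ to a $1$-Lipschitz map $\xi$, with $\xi(0)=0$ and $\xi(1+\delta)\le1$.

There is $F\in C_c(\R)$ with $|F|\le1$ and $k*(F\circ\xi)\ne(k*F)\circ\xi$. Otherwise, dominated convergence would give equality also for $F(y)=y$, that is, $k*\xi=\xi-\theta/\mu$. Then $\xi\in C^2$ and $\ddot\xi+\theta\dot\xi=\theta$ on $\R$. Since $\dot\xi$ is bounded, this forces $\dot\xi\equiv1$, a contradiction.

As $\tau\to\infty$, we can choose $a_j\to\infty$ such that $s_j-a_j\to\infty$ and $\gamma a_j-s_j\to\infty$. For large $j$, let $f_j$ be the invariant extension of $F(\cdot-s_j)$ from $[a_j,\gamma a_j]$. Along a sparse subsequence, form a sum $x$ of episodes with $x=f_j$ on $[a_j,\gamma^2a_j]$. Then $x(s_j+\cdot)\to F$ and $x(\gamma s_j+\cdot)\to F\circ\xi$ locally uniformly. Consistency would give $k*(F\circ\xi)=(k*F)\circ\xi$.
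\end{proof}

The last two constructions use parametric resonance. Put
\[
h=\frac{L+\mu}2,\qquad r_0=\frac{L-\mu}2,\qquad P(\lambda)=\lambda^2+\theta\lambda+h,\qquad\Omega=(\mu L)^{1/4}.
\]
If $\theta<\theta_*$, then
\begin{equation}\label{eq:reson}
|P(\ii\Omega)|^2=\tfrac14\theta_*^4+\theta^2\sqrt{\mu L}<r_0^2 .
\end{equation}

\begin{lemma}\label{lem:res}
If $\theta<\theta_*$, $\tau$ is unbounded and {\rm(S)} fails, there is an inconsistent admissible process with $m=2$.
\end{lemma}

\begin{proof}
\emph{The loss.} Choose $\lambda_0>0$ so small that $q=-P(\lambda_0+\ii\Omega)$ has $|q|<r_0$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $w\in\CC$ and $x=(x_1,x_2)\in\CC^2$, set
\[
V=\tfrac h2|w|^2+\tfrac12\chi(\eta\log|w|)\re(qx_1\bar w^2)-\re(x_2\bar w).
\]
If $|x_1|\le1$, the Hessian of the middle term has norm at most $|q|(1+C\eta)$. For small $\eta>0$ we thus have $\mu I\le V_{ww}\le LI$ for all $w$. For bounded inputs $V_w-hw$ is bounded, and hence so is every solution. While $|w|\le1$, the equation is
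\begin{equation}\label{eq:lin}
\ddot w+\theta\dot w+hw+qx_1\bar w=x_2 .
\end{equation}

\emph{Instability.} Suppose that on some interval $|w|\le1$, $x_2=0$, $x_1=e^{2\ii\psi}+o(1)$ and $\psi'=\Omega+o(1)$, uniformly. Then $Z=e^{-\ii\psi}(w,\dot w)$ solves $\dot Z=(A_0+o(1))Z$, where $A_0$ is the real-linear map
\[
A_0Z=-\ii\Omega Z+(Z_2,\ -\theta Z_2-hZ_1-q\bar Z_1).
\]
It has the eigenvector $Z^0=(1,\lambda_0+\ii\Omega)$, with eigenvalue $\lambda_0$. Choose $\lambda\in(0,\lambda_0)$ such that $A_0-\lambda$ has no eigenvalue on the imaginary axis. Let $\Pi_+$ and $\Pi_-$ be its unstable and stable projections, and put
\[
Q(Z)=\int_{-\infty}^0|e^{s(A_0-\lambda)}\Pi_+Z|^2ds-\int_0^\infty|e^{s(A_0-\lambda)}\Pi_-Z|^2ds .
\]
Then $Q(Z^0)>0$. Along the flow of $A_0-\lambda$, the derivative of $Q$ is $|\Pi_+Z|^2+|\Pi_-Z|^2\ge\frac12|Z|^2$. When the $o(1)$ terms are small, our solution therefore satisfies
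\begin{equation}\label{eq:cone}
\dot Q\ge2\lambda Q+\tfrac14|Z|^2 .
\end{equation}

\emph{A resonant block.} Since (S) fails, $\eps(t_n)\ge n^{-2}$ for infinitely many $n$. Let $n\to\infty$ through such values, and put $N=\lceil n^{1/3}\rceil$ and $\tau_i=\tau(t_i)$. There is a block of consecutive cycles, with indices in $[n/2,n)$ and total length at least $N$, on which $\tau_i$ varies by $o(1)$. Indeed, if $\tau_{n-1}\ge N$, the single cycle $n-1$ will do. Otherwise, split the indices into groups of $N$. On one full group, $\tau_i$ varies by $O(N^2/n)=o(1)$.

Let $j$ be the first index of the block, and let $M$ be an integer nearest to $\Omega\tau_j/\pi$. Let $f$ be the invariant extension of $\exp(2\pi\ii M(t-t_j)/\tau_j)$ from cycle $j$. Let $\psi$ vanish at $t_j$ and increase affinely by $\pi M$ on each cycle. On cycle $i$ of the block,
\[
0\le(t-t_i)-(\beta^{i-j}t-t_j)\le\tau_i-\tau_j=o(1).
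\]
Hence $f=e^{2\ii\psi}+o(1)$ and $\psi'=\Omega+o(1)$, uniformly on the block.

\emph{The process.} Start from $z=0$. This state persists while $x_2=0$, whatever $x_1$ is. For a large $n$ as above, let $x_1$ be an episode that equals $f$ on the block. On $[t_j-1,t_j]$, take the solution of Eq.~\eqref{eq:lin} with zero right-hand side and $z(t_j)=n^{-3}Z^0$. Multiply it by a fixed smooth cutoff that is $0$ near $t_j-1$ and $1$ near $t_j$. Call the product $w$, and define $x_2$ there by Eq.~\eqref{eq:lin}. Then $x_2$ vanishes at both ends, and $|x_2|\le Cn^{-3}\le\eps/4$. After $t_j$ we set $x_2=0$.

While $|w|\le1$, both $\dot w$ and $Q$ are bounded independently of $n$. By Eq.~\eqref{eq:cone}, $|w|$ reaches $1$ at a first time $t_*\le t_j+C\log n$, which lies in the block. Integrating Eq.~\eqref{eq:cone} gives
\[
\int_{t_j}^{t_*}e^{2\lambda(t_*-s)}|Z(s)|^2ds\le C .
\]
Since $|\dot Z|\le C|Z|$, it follows that $|Z(s)|\le Ce^{-\lambda(t_*-s)}$ on $[t_j,t_*]$. For large $n$ we get $|w(\beta t_*)|\le Ce^{-\lambda\tau(\beta t_*)}+Cn^{-3}\le1/2$, and so $|\omega(\beta t_*)|\ge1/2$.

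After the episode, $x=0$ and $z$ decays exponentially. Choose a much later $n'$ with $\eps(t_{n'})\ge(n')^{-2}$. Since $t_{n'}\ge n'\tau(0)$, another cutoff on $[t_{n'}-1,t_{n'}]$ brings $z$ back to $0$ with $|x_2|\le\eps/4$. We repeat the construction indefinitely. Each of $x_1$ and $x_2$ has novelty at most $\eps/2$, so the process is admissible.
\end{proof}

For a bounded pseudo-period, the limiting period need not match the resonant frequency. We overcome this with a loss that has a rotational symmetry, in the spirit of the roots-of-unity cycles of Goujaud, Taylor and Dieuleveut~\cite{GTD}. This is the only construction that takes advantage of the Hessian bounds being imposed just on segments.

\begin{lemma}\label{lem:polygon}
If $\theta<\theta_*$ and $\tau$ is bounded, there is an inconsistent admissible process with $m=4$ and an invariant environment.
\end{lemma}

\begin{proof}
\emph{The phase.} Let $T=\lim\tau$ and $\phi(t)=\lim_n(\gamma^nt-t_n)$. On $[0,t_1]$, the increments of this sequence lie between $0$ and $\tau(t_{n+1})-\tau(t_n)$. So $\phi$ exists, is continuous, and satisfies $\phi\circ\gamma=\phi+T$. For $t\le t'\le\gamma t$,
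\[
0\le\phi(t')-\phi(t)-(t'-t)=\sum_{n\ge0}\big[\tau(\gamma^nt')-\tau(\gamma^nt)\big]\le T-\tau(t).
\]
Hence $\phi(t+s)-\phi(t)\to s$ as $t\to\infty$, for every $s$.

\emph{A polygon.} Move $\Omega$ slightly so that $|P(\ii\Omega)|<r_0$ still holds, $\Omega T/2\pi$ is rational, and $\sin\Omega T\ne0$. Let $N$ be a large multiple of the denominator. Put $\nu=\frac{2\pi}T(1\pm\frac1N)$, and choose the sign and $A>0$ so that
\[
\Omega\sin\Omega T+A^2\nu\sin\nu T=0 .
\]
Then $A^2=O(N)$. In $\CC^2$, with its real inner product, define $D(s)=\operatorname{diag}(e^{\ii\Omega s},e^{\ii\nu s})$ and
\[
v_j=D(jT)(1,A),\qquad g_j=-D(jT)\big(P(\ii\Omega),AP(\ii\nu)\big),\qquad e=v_1-v_0 .
\]
The $v_j$ are the vertices of a simple closed polygon, since their second coordinates traverse a regular $N$-gon. A direct computation gives
\begin{equation}\label{eq:circ}
(g_0+g_1)\cdot e=-2\theta\big(\Omega\sin\Omega T+A^2\nu\sin\nu T\big)=0 .
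\end{equation}
The second coordinates of $e$ and $g_1-g_0$ are $O(N^{-1/2})$, so $|g_1-g_0|<r_0|e|$ for large $N$. A suitable multiple $M$ of a reflection is then symmetric, with $Me=g_1-g_0$ and $\|M\|<r_0$.

\emph{The loss.} Choose a smooth nondecreasing $\chi$ that vanishes on a neighborhood of $(-\infty,0]$, with $\chi(1-s)=1-\chi(s)$ and $\|M\|\sup\chi'<r_0$. Put $g(s)=g_0+\chi(s)Me$. Near the edge $[v_0,v_1]$, write $v=v_0+se+y$ with $y\perp e$, and set
\[
\Psi(v)=\int_0^sg(u)\cdot e\,du+g(s)\cdot y+\tfrac12\chi'(s)\,My\cdot y .
\]
On the edge, $\nabla^2\Psi=\chi'(s)M$. By Eq.~\eqref{eq:circ}, $\Psi(v)=g_j\cdot(v-v_j)$ near $v_j$, for $j=0,1$. The rotated copies of $\Psi$ therefore agree near the vertices. After a $D(T)$-invariant cutoff, they define a smooth, compactly supported, $D(T)$-invariant function $\Psi$, with $\|\nabla^2\Psi\|<r_0$ near the polygon. The formula
\[
V(e^{2\pi\ii s/T},w)=\tfrac h2|w|^2+\Psi(D(-s)w)
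\]
defines a smooth loss for inputs on the unit circle, and we extend it smoothly to inputs in $\CC$. The environment $x=e^{2\pi\ii\phi/T}$ is invariant.

\emph{The process.} Let $w$ solve the stable linear equation $\ddot w+\theta\dot w+hw=-D(\phi(t))g_0$. Its convolution formula and dominated convergence give $D(-\phi(t))w(t)\to v_0$. Since $\nabla\Psi=g_0$ near $v_0$, this function solves Eq.~\eqref{eq:hb} for large $t$. We continue it backward to $t=0$ as a solution of Eq.~\eqref{eq:hb}. We also have $D(-\phi(t))w(\gamma t)\to v_1$. So the Hessian bounds hold on the required segments for large $t$, while $|\omega(t)|\to|e|>0$.
\end{proof}

\section{Extremal environments}
We use the space $\mathcal E$ and the functionals $\Lambda_T$ from the proof of Theorem~\ref{th:rate}.

\begin{lemma}\label{lem:ext}
Let $(\tau,\eps)$ be regular. For large $T$ there are $x_T\in\mathcal E$ and a Lipschitz real function $\psi_T$ such that, with constants independent of $T$:
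\begin{enumerate}
\item[i.] $e^{\ii\psi_T}$ is invariant, and $\psi_T'(t)\asymp\tau(T)/\tau(t)$ almost everywhere;
\item[ii.] $\|x_T\|\le C$, $x_T=\sigma(T)e^{\ii\psi_T}$ on $[T,\infty)$, and $x_T(t)=0$ whenever $2\tau(t)\le\tau(T)\sigma(T)$.
\end{enumerate}
Moreover, $\|\Lambda_T\|\ge c\rho(T)$ for large $T$.
\end{lemma}

\begin{proof}
Choose $\nu_T\in[1,1+2\pi/\tau(0)]$ with $\nu_T\tau(\beta T)\in2\pi\mathbb Z$. Put $\psi_T(t)=\nu_T(t-T)$ on $[\beta T,T]$, and extend it by $\psi_T\circ\gamma=\psi_T+\nu_T\tau(\beta T)$. Then i follows from Eq.~\eqref{eq:dist}. Write $f_T=e^{\ii\psi_T}$ and $\bar t=\min\{t,T\}$, and set
\[
\alpha_T(t)=\min_{0\le s\le\bar t}\left\{\frac{\tau(s)}{\tau(T)}+\int_s^{\bar t}\frac\eps\tau\right\},\qquad
x_T=\big(2\alpha_T-\sigma(T)\big)_+\,f_T .
\]
From the definition, $\alpha_T=\sigma(T)$ on $[T,\infty)$, and
\[
\alpha_T(t)\le\min\Big\{1,\frac{\tau(t)}{\tau(T)}\Big\},\qquad
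0\le\alpha_T(t')-\alpha_T(t)\le\int_t^{t'}\frac\eps\tau\quad(t\le t').
\]
Together with i and $\int_t^{\gamma t}\eps/\tau\le\eps(t)$, these bounds prove ii. They also give $|x_T-\sigma(T)f_T|\le2\int_t^T\eps/\tau$ for $t\le T$. By Eqs.~\eqref{eq:ref} and~\eqref{eq:temp},
\begin{equation}\label{eq:split}
\Lambda_Tx_T=\sigma(T)\Lambda_Tf_T+O(\eps(T)).
\end{equation}

We claim that $|\Lambda_Tf_T|\ge c\tau'(T)$ for large $T$. By regularity, either $\tau'\equiv0$, and there is nothing to prove, or $\tau'$ is bounded below by a power of $1+t$. Let $K(y)=\int_0^yk$. In the integral for $w(\gamma T)$, change the variable by $\gamma$, use the invariance of $f_T$, and integrate by parts. This gives
\[
\Lambda_Tf_T=\int_0^T\Big[K\big(y+\tau(T)-\tau(T-y)\big)-K(y)\Big]\dot f_T(T-y)\,dy+O(e^{-cT}).
\]
Consider any sequence $T\to\infty$ along which $\nu_T\to\nu\ge1$. Then $\dot f_T(T-y)\to\ii\nu e^{-\ii\nu y}$ for almost every $y>0$. If $\tau$ is unbounded, this holds because $T-y\in[\beta T,T]$ eventually. If $\tau$ is bounded, it holds because $\gamma'\to1$ and only boundedly many iterates are involved.

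Regularity also gives $(\tau(T)-\tau(T-y))/\tau'(T)\to y$. By Eq.~\eqref{eq:temp}, the integrand divided by $\tau'(T)$ is bounded by $C(1+y)^Ce^{-cy}$. With $\eta=\lim\tau'$, dominated convergence yields
\[
\frac{\Lambda_Tf_T}{\tau'(T)}\longrightarrow
\begin{cases}
\big[G\big(\tfrac{\ii\nu}{1+\eta}\big)-G(\ii\nu)\big]/\eta&\text{if }\eta>0,\\[3pt]
-\ii\nu\,G'(\ii\nu)&\text{if }\eta=0 .
\end{cases}
\]
Both values are nonzero, because the imaginary part of $1/G(\ii\nu)$ is $\theta\nu/\mu$. The claim follows by compactness. With Eq.~\eqref{eq:split}, it gives
\[
\|\Lambda_T\|\ge c\,\tau'(T)\sigma(T)-C\eps(T).
\]

Finally, fix $r\in(0,\tau(0))$ with $k>0$ on $(0,r]$. Let $x$ be the symmetric tent function of height $\eps(\gamma T)$ on $[\gamma T-r,\gamma T]$. Then $\|x\|\le C$, $w(T)=0$, and $w(\gamma T)\ge c\eps(T)$ by Eq.~\eqref{eq:sumint}. Hence $\|\Lambda_T\|\ge c\eps(T)$. The two lower bounds together give $\|\Lambda_T\|\ge c\rho(T)$.
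\end{proof}

\end{document}
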